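\documentclass{article}
\usepackage[a4paper, total={6in, 10in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On the Necessity of Forgetting in Learning with Virtual Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Virtual drift is a change of the input distribution that leaves the posterior intact. In a well-specified hypothesis class it does not move the optimal model, so there seems to be no reason to clear the training window. We ask when this conclusion holds at finite sample sizes: for which classes do $n$ recent samples suffice, however many old samples they are mixed with? We answer this question for all classes of binary classifiers under bounded label noise. Either the minimax error is $O(\log n/n)$, or it equals $1/2$ for every $n$. The second case occurs if and only if the class, up to exchanging the labels, contains arbitrarily large copies of one of two configurations: the branches of a binary tree or the lines of a partial plane. The criterion does not depend on the noise level. Unions of intervals and decision stumps never have to forget, whereas linear classifiers in two dimensions, and even a class of VC dimension one, do.
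\end{abstract}

\section{Introduction}

Data that are collected over a long time rarely follow a single distribution. Customers, sensors, and environments change, and a model trained on the past may no longer fit the present. The standard response to such concept drift is to forget, that is, to remove old samples from the training window~\cite{gama}.

The need for this is clear under real drift, where old labels become wrong. Under virtual drift only the distribution of the inputs changes, and every old sample remains a valid observation of the current labeling rule. Hinder, Vaquet, Brinkrolf, and Hammer~\cite{hinder} formalize the distinction through $\Hc$-model drift, the absence of a model that performs well on two given time windows. They show that virtual drift cannot cause it for sufficiently flexible models, and they conclude that the training window can then be kept \cite[Corollary~1]{hinder}. They also test this on windows composed of old and new data.

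Their argument concerns optimal models. A learner that keeps its window faces a further difficulty: the recent samples form a vanishing fraction of the data, so the window no longer shows where the model will be evaluated. Without label noise this is harmless~\cite{larsen}. With noise, the learner has to discount some labels, and these might be exactly the recent ones.

In this work, we determine for which hypothesis classes this difficulty can be overcome. There are only two possible behaviors, and two forbidden configurations decide between them. None of the VC dimension, the Littlestone dimension, and the star number does so.

Section~\ref{sec:setup} fixes the setup, reviews related work, and states the research questions. Section~\ref{sec:theory} introduces the two configurations (Section~\ref{sec:obst}), describes the classes that avoid them (Section~\ref{sec:link}), and shows that these classes need not forget (Section~\ref{sec:learn}). We then apply the criterion to standard models (Section~\ref{sec:models}) and close with a discussion (Section~\ref{sec:concl}). The proofs are given in the appendix.

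\section{Problem Setup, Notation, and Related Work}\label{sec:setup}

\subsection{Basic Notions of Learning with Label Noise}

Let $\Hc$ be a nonempty class of measurable classifiers $h:\X\to\{0,1\}$. We identify $h$ with the set $h^{-1}(1)$ and write $\Hc^c=\{1-h: h\in\Hc\}$. We assume that points are measurable and that the trace $\{(h(x_1),\dots,h(x_m)):h\in\Hc\}$ depends measurably on $(x_1,\dots,x_m)$. This holds for all countable and all semialgebraic classes.

We fix a noise bound $\eta\in(0,1/2)$. The label of $x$ is $h^*(x)$, flipped with probability $\nu(x)$, where the target $h^*\in\Hc$ and the measurable function $\nu:\X\to[0,\eta]$ are unknown. This is called bounded or Massart noise~\cite{massart}. Under a marginal $Q$, the excess 0-1-loss of a classifier $h$ lies between $(1-2\eta)Q(h\ne h^*)$ and $Q(h\neq h^*)$. We therefore use $Q(h\neq h^*)$ as the error. A learning algorithm $A$ may be randomized and may return classifiers outside $\Hc$.

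\subsection{A Statistical Framework for Composed Windows}

Following~\cite{hinder}, a drift process consists of a distribution $\P_T$ on a time domain $\T$ and a Markov kernel $\D_t$ from $\T$ to $\X\times\{0,1\}$. A window is a set $W\subset\T$ of positive measure. A sample observed during $W$ is drawn i.i.d.\ from the mean distribution $\D_W$ and carries no time stamps.

We assume that $h^*$ and $\nu$ do not depend on time. So all drift is virtual, $h^*$ is optimal on every window, and there is no $\Hc$-model drift. The learner is trained on a long window $W_1$ and evaluated on its recent part $W_2$.

\begin{definition}\label{def:risk}
For a sample size $m$ and $0<n\le m$ let
\[
R(n,m)=\inf_A\;\sup\;\E_{S\sim\D_{W_1}^m}\Big[\D_{W_2}\big(A(S)(X)\neq h^*(X)\big)\Big].
\]
The supremum runs over all drift processes as above and all windows $W_2\subset W_1$ with $m\,\P_T(W_2\mid W_1)\ge n$. Set $R(n)=\sup_{m\ge n}R(n,m)$. We say that $\Hc$ \emph{tolerates virtual drift} iff $R(n)\to0$ as $n\to\infty$.
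\end{definition}

Thus at least $n$ of the $m$ samples are expected to be recent. If $P$ and $Q$ denote the input marginals on $W_1$ and $W_2$, then
\begin{equation}\label{eq:ratio}
Q\le \frac mn\,P .
\end{equation}
Conversely, every pair satisfying~\eqref{eq:ratio} arises from a process with at most two time points. Tossing a coin shows $R(n)\le1/2$. In comparison, clearing the window and training on $n$ samples from $W_2$ gives error $O(\log n/n)$ for every class of finite VC dimension~\cite{massart}.

\subsection{Related Work and Research Questions}

For a class of finite VC dimension, empirical risk minimization (ERM) has error $O(\log m/m)$ under $P$~\cite{massart}. By~\eqref{eq:ratio} this gives $R(n,m)=O(\log m/n)$. Hanneke and Kpotufe~\cite{hk} show, in a much more general multi-source setting, that pooling all data is optimal up to logarithmic factors under bounded noise. Their impossibility results concern weaker noise conditions. Since $m$ is unbounded in a stream, the logarithm decides our question. It is known to disappear for classes of finite star number~\cite{hanneke,zh}, which therefore tolerate virtual drift. Already for intervals, however, the rate $\log m/m$ under $P$ is optimal~\cite{massart}, so no bound on the error under $P$ alone can establish tolerance.

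Larsen, Pabbaraju, and Shetty~\cite{larsen} study the insertion of arbitrarily many correctly labeled points into a sample of size $n$. If the insertions are oblivious, every class of VC dimension $d$ can be learned with error $d/(n+1)$. Johny~\cite{johny} gives class-specific results for adaptive insertions. Both works are noise-free, and in that setting every VC class remains learnable.

Minimax rates under covariate shift are known for particular nonparametric families~\cite{km,mpw}. Brock and Nagler~\cite{brock} bound the risk of weighted ERM in terms of the movement of the optimal model, which is absent here. To our knowledge, no earlier work characterizes the classes for which the error can be bounded independently of the amount of old, noisy data. We address the following questions:
\begin{enumerate}
\item Can old data with the correct posterior defeat every learner, although the optimal model never changes?
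\item Which hypothesis classes tolerate virtual drift, and does this depend on the noise level?
\item What does it cost such a class to keep its window?
\end{enumerate}

\section{Theoretical Analysis}\label{sec:theory}

We introduce two combinatorial properties of a class and relate them to Definition~\ref{def:risk}. Figure~\ref{fig} summarizes the results.

\begin{figure}[t]
\[
\begin{array}{ccccc}
R(n)<1/2\text{ for some }n&\overset{\text{Thm.~\ref{thm:lower}}}{\Longrightarrow}&k\text{-free for some }k&\overset{\text{Lem.~\ref{lem:link}}}{\Longleftrightarrow}&\text{linked}\\[4pt]
\big\Uparrow&&\big\Downarrow\rlap{\scriptsize\ Thm.~\ref{thm:upper}}&&\\[4pt]
\text{tolerates virtual drift}&\Longleftarrow&R(n)=O(\log n/n)&&
\end{array}
\]
\caption{Properties of a hypothesis class and the implications between them.}\label{fig}
\end{figure}

\subsection{Trees and Planes as Reasons to Forget}\label{sec:obst}

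We start with the two configurations. The first is familiar from geometric covering problems~\cite{ptt}. The second is a finite analogue of the pseudoplanes of model theory~\cite{lachlan}.

\begin{definition}
A \emph{$k$-tree} in $\Hc$ consists of points $y_v$, indexed by the nonempty binary strings $v$ of length at most $k$, and hypotheses $h_u\in\Hc$, $u\in\{0,1\}^k$, such that $h_u(y_v)=1$ iff $v$ is a prefix of $u$.

A \emph{$k$-plane} in $\Hc$ consists of a nonempty finite set $V\subset\X$ and a family of $k$-element sets of the form $h\cap V$ with $h\in\Hc$, called lines. Two distinct lines must share at most one point, and every point of $V$ must lie on at least $k$ lines.

For $k\ge2$, we call $\Hc$ \emph{$k$-free} iff neither $\Hc$ nor $\Hc^c$ contains a $k$-tree or a $k$-plane.
\end{definition}

In both configurations a hypothesis has many positive points, but two random hypotheses through a given point $x$ share little besides $x$. The noisy labels of the other points therefore do not help to decide the label of $x$.

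\begin{theorem}\label{thm:lower}
If $\Hc$ is not $k$-free for any $k$, then $R(n)=1/2$ for all $n$. This holds even if $P$ is known and the noise rate is known and constant.
\end{theorem}

This answers the first question. The failure is complete: no number of recent samples guarantees any advantage over guessing.

\subsection{Local Links as Absence of Trees and Planes}\label{sec:link}

To build a learner we need a positive description of the $k$-free classes.

\begin{definition}
Let $K\ge2$. The class $\Hc$ is \emph{$(K,\Delta)$-linked} iff for every finite $U\subset\X$ and $b\in\{0,1\}$ there is a graph on $U$ of maximum degree at most $\Delta$ with the following property: whenever some $h\in\Hc$ takes the value $b$ at exactly $K$ points of $U$, two of these points are adjacent. It is \emph{linked} iff this holds for some $K$ and $\Delta$.
\end{definition}

\begin{lemma}\label{lem:link}
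Every $k$-free class is $(K,\Delta)$-linked, with $K$ and $\Delta$ depending only on $k$. Conversely, every linked class is $k$-free for some $k$.
\end{lemma}

For unions of intervals one simply joins consecutive points. In general, the graph replaces a notion of neighborhood that $\X$ need not have.

\subsection{Learning without Clearing the Window}\label{sec:learn}

Linkedness only constrains hypotheses that give a label to exactly $K$ points of $U$. Our main result is that this suffices for learning.

\begin{theorem}\label{thm:upper}
For all $k$ and $\eta$ there is a constant $C$ with the following property. For every $k$-free class and every integer $l\ge1$ there is an algorithm whose expected error in Definition~\ref{def:risk} is at most
\[
e^{-l/C}+Cl/n
\]
for all $n$ and $m$. In particular, $R(n)=O(\log n/n)$.
\end{theorem}

The algorithm is a majority vote over $l$ disjoint parts of the window. The desired accuracy determines $l$, so the algorithm need not know whether or when drift has occurred.

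The proof is by contradiction. If no voter beats guessing, the minimax theorem yields a random target and a test point whose label cannot be predicted. We show that such a hard problem can be modified in two ways without becoming easy. First, after observing some labels, we can make one label unlikely at every remaining point. Second, by linkedness, we can force the target to take this label at some fixed point. Alternating the two steps builds arbitrarily deep trees. Combining our results answers the remaining two questions:

\begin{corollary}\label{cor:main}
For every class $\Hc$ and every $\eta\in(0,1/2)$ the following are equivalent:
(i) $R(n)<1/2$ for some $n$;
(ii) $\Hc$ tolerates virtual drift;
(iii) $R(n)=O(\log n/n)$;
(iv) $\Hc$ is $k$-free for some $k$;
(v) $\Hc$ is linked.
\end{corollary}

Conditions (iv) and (v) do not involve $\eta$. Hence a class that tolerates virtual drift at one positive noise level does so at all levels below $1/2$. The rate in (iii) cannot be improved in general, since for intervals it is optimal even without drift~\cite{massart}.

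\section{Evaluation of Standard Models}\label{sec:models}

The criterion is easy to check for concrete classes.

\begin{corollary}\label{cor:models}
Unions of at most $r$ intervals in $\R$ and decision stumps in $\R^d$ tolerate virtual drift, for all $r$ and $d$. For $d\geq 2$, halfspaces, axis-parallel boxes, and decision trees of depth two in $\R^d$ contain $k$-trees for all $k$ and hence do not. The class of straight lines in $\R^2$ contains $k$-planes for all $k$ and does not either.
\end{corollary}

Neither configuration can be omitted from the criterion. Straight lines and their complements contain no $3$-tree, because two points determine a line. The branches of the infinite binary tree form a class of VC dimension one, whereas a $k$-plane with $k\ge3$ shatters any two points of a line. So tolerance can fail in VC dimension one and, by the first example, in Littlestone dimension two. It holds for intervals, whose Littlestone dimension and star number are infinite.

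For the models that contain trees, we can also say how much old data is needed to do harm.

\begin{corollary}\label{cor:rate}
If $\Hc$ has finite VC dimension and contains $k$-trees for all $k$, then $R(n,m)=\Theta(\min\{1,\log m/n\})$ for $m\ge2$. The constants depend only on $\eta$ and the VC dimension.
\end{corollary}

Thus, in the worst case, the number of samples that a linear classifier needs to recover from virtual drift grows with the logarithm of the age of its window. For a tolerant class this number is bounded.

\section{Discussion and Conclusion}\label{sec:concl}

We studied whether a training window can be kept when drift leaves the optimal model unchanged. With label noise, the absence of $\Hc$-model drift is not sufficient. The missing condition is that the class contain neither large trees nor large planes. If it holds, keeping the window preserves the rate $O(\log n/n)$. If it fails, all guarantees are lost, and the learner must use time information, for instance by forgetting.

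Our results are information-theoretic. The learner of Theorem~\ref{thm:upper} is defined by a finite game and is not claimed to be efficient, and the proof gives no explicit value for $C$. For VC classes, complete failure requires exponentially many old samples. Efficient learners and a characterization for regression remain open.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the second moment method for mixtures, as in~\cite{abdl}. Consider a $k$-tree or $k$-plane with point set $V$. By symmetry it lies in $\Hc$. Let $P$ be uniform on $V$, let $\nu\equiv\eta$, and put $\lambda=m/|V|$. If $n\le\lambda k$, then every uniform distribution $Q$ on $k$ points of $V$ satisfies~\eqref{eq:ratio}.

\textbf{Mixtures.} Let $\kappa=(1-2\eta)^2/(\eta(1-\eta))$ and take any $g\subset V$ as a reference target. For one sample, the product of the likelihood ratios of $h$ and $h'$ with respect to $g$ has mean $1+\kappa P((h\triangle g)\cap(h'\triangle g))$. Let $h$ be random and $h'$ an independent copy. Bounding total variation by the $\chi^2$-divergence, the distance $\xi$ between the sample laws under $h$ and under $g$ satisfies
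\begin{equation}\label{eq:chi}
4\xi^2\le\E\exp\big(\kappa\lambda\,|(h\triangle g)\cap(h'\triangle g)|\big)-1 .
\end{equation}
We give two priors $\pi_1,\pi_0$ on $(h,Q)$ under which the test point $x\sim Q$ has the same law. The event $h(x)=1$ is certain under $\pi_1$ and has probability at most $\zeta$ under $\pi_0$. Given $x$, both sample laws are within $\xi$ of a common reference. The two error probabilities of any algorithm then sum to at least $1-2\xi-\zeta$, so $R(n,m)\ge1/2-\xi-\zeta/2$.

\textbf{Trees.} Let $h$ be a uniform branch. Let $Q$ be uniform on its $k$ points under $\pi_1$, and on their $k$ siblings under $\pi_0$. Then $\zeta=0$. Given $x$, the branch is uniform among those through $x$ or through its sibling, respectively. Let $g$ be the set of proper ancestors of $x$. The overlap in~\eqref{eq:chi} exceeds $j$ with probability at most $2^{-j}$. So for $e^{\kappa\lambda}<2$,
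\begin{equation}\label{eq:tree}
4\xi^2\le \frac{e^{\kappa\lambda}}{2-e^{\kappa\lambda}}-1 .
\end{equation}

\textbf{Planes.} Let $h$ be a uniform line. Let $Q$ be uniform on $h$ under $\pi_1$, and on an independent uniform line under $\pi_0$. Then we can take $\zeta=2/k$. Given $x$, the line $h$ is uniform on a family of at least $k$ lines under either prior. With $g=\emptyset$ we get $4\xi^2\le e^{\kappa\lambda}-1+e^{\kappa\lambda k}/k$.

\textbf{Conclusion.} As $R$ is non-increasing, we may fix $n\ge1$. Choose $m=\lceil n|V|/k\rceil$, so that $n\le\lambda k\le2n$. In both cases $\xi,\zeta\to0$ as $k\to\infty$. \qed

\section{Proof of Lemma~\ref{lem:link}}

\textbf{``Linked $\Rightarrow$ free'':} Let $k=Kl$ with $l$ large. In a $k$-tree, let $U$ consist of the levels $l,2l,\dots,Kl$. A uniform branch has $K$ points in $U$. Given one of them, each deeper one is uniform on at least $2^l$ points. So the branch contains an edge with probability at most $K^2\Delta2^{-l}<1$, a contradiction.

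A $k$-plane on $V$ has at least $|V|$ lines. Put each point into $U$ independently with probability $1/k$. A line retains exactly $K$ points with probability at least $K^{-K}/e$, and different lines need different edges. Taking expectations gives $|V|K^{-K}/e\le\Delta|V|/k$, which fails for large $l$.

\textbf{``Free $\Rightarrow$ linked'':} The argument is in the spirit of the delta-system method~\cite{furedi}. By symmetry let $b=1$. A \emph{$K$-set} is a set $h\cap U$ of size $K$. ``Bounded'' means bounded in terms of $k$ and $l$ only. Consider the following statement.
\begin{itemize}
\item[$(\mathrm P_j)$] For every $l$ there is $K=K(k,l)$ such that, for every finite $U$, one can assign sets $\Gamma(T)$ of bounded size to the $j$-subsets $T$ of $U$ so that the following holds. Every $K$-set has an $l$-subset $E'$ with $E'\subset\Gamma(T)$ for all $j$-subsets $T$ of $E'$.
\end{itemize}
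The lemma follows from $(\mathrm P_1)$ with $l=2$: join $y$ and $y'$ iff $y'\in\Gamma(\{y\})$ and $y\in\Gamma(\{y'\})$. When proving $(\mathrm P_j)$ we may assume $l\ge2k$.

\textbf{No trees imply $(\mathrm P_k)$.} Let $K$ be large and $D=2^{k+1}K$. A \emph{sunflower} is a family of $D$ sets, each the disjoint union of a common \emph{kernel} and a nonempty \emph{petal}, with pairwise disjoint petals. Let $\mathcal K_0$ be the family of $K$-sets and let $\mathcal K_{i+1}$ be the family of kernels of sunflowers in $\mathcal K_i$.

We claim that $\mathcal K_k=\emptyset$. Otherwise start from $C_\emptyset\in\mathcal K_k$. Treat the nonempty strings $v$ of length at most $k$ one at a time, in order of length. Obtain $C_v\in\mathcal K_{k-|v|}$ from the set of the parent of $v$ by adding a petal that avoids all earlier sets. This is possible since those cover fewer than $D$ points. One point from each petal, together with the hypotheses of the leaves, forms a $k$-tree.

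For $T$ contained in a $K$-set, let $\rho(T)\in\{0,\dots,k-1\}$ be the largest $i$ such that a member of $\mathcal K_i$ contains $T$. Let $\Gamma_0(T)$ be the union of all members of $\mathcal K_{\rho(T)}$ that contain $T$. These members include no sunflower, since its kernel would contain $T$. By the Erd\H{o}s--Rado lemma~\cite{er}, at most $s!D^s$ of them have any given size $s\le K$. So $|\Gamma_0(T)|$ is bounded. Moreover, $\rho(T\cup\{y\})=\rho(T)$ implies $y\in\Gamma_0(T)$.

By Ramsey's theorem, if $K$ is large in terms of $k$ and $l$, every $K$-set has an $l$-subset $E'$ on which $\rho(T)=\rho_{|T|}$ depends only on $|T|$ for $|T|\le k$. As $k-1\ge\rho_0\ge\dots\ge\rho_k\ge0$, there is $i<k$ with $\rho_i=\rho_{i+1}$. Then $E'\subset\Gamma_0(T)$ for all $i$-subsets $T$ of $E'$. Hence $\Gamma(T)=\bigcup_{T_0\subset T}\Gamma_0(T_0)$ works, with undefined terms read as empty.

\textbf{No planes and $(\mathrm P_j)$ imply $(\mathrm P_{j-1})$ for $2\le j\le k$.} Apply $(\mathrm P_j)$ with a large $l'$ in place of $l$, and call the distinct resulting sets $E'$ \emph{blocks}. For each block fix a $K$-set $E\supset E'$. Any $j$ points lie in boundedly many blocks. Fix a set $T$ of size $j-2$. By greedy coloring, the blocks containing $T$ split into boundedly many groups such that two blocks of a group share at most one point outside $T$.

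Fix a group and a nonempty $W\subset U\setminus T$. We claim that at most $k2^K|W|$ blocks of the group have $k$ or more points in $W$. For each such block and a uniform subset $W'\subset W$, the set $E\cap W'$ is a $k$-subset of $E'$ with probability at least $2^{-K}$. If the claim failed, some $W'$ would therefore carry more than $k|W|$ traces of size $k$ that pairwise share at most one point. Repeatedly delete a point that lies on fewer than $k$ of them, together with the traces through it. At most $(k-1)|W|$ traces are deleted, so a $k$-plane remains. This proves the claim.

Consequently, some point of $W$ lies in at most $l'k2^K$ of the blocks counted by the claim. \emph{Mark} this point in these blocks and remove it from $W$. Start with $W=U\setminus T$ and repeat until $W$ is empty. Do this for every group. In each block containing $T$, all but at most $k-1$ points outside $T$ are then marked for $T$. Each point is marked for $T$ in boundedly many blocks.

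For $|T'|=j-1$, let $\Gamma'(T')$ be the union of the blocks $E'\supset T'$ in which some $y\in T'$ is marked for $T'\setminus\{y\}$. Its size is bounded. Call a $(j-1)$-subset $T'$ of a block $E'$ good if $E'\subset\Gamma'(T')$. Any $j-2+k$ points of $E'$ contain a good set. For large $l'$, Ramsey's theorem thus gives an $l$-subset of $E'$ all of whose $(j-1)$-subsets are good. \qed

\section{Proof of Theorem~\ref{thm:upper}}

Fix $k$ and $\eta$. Positive constants $c,C$ depend only on them and may change from line to line. A $k$-free class has VC dimension at most $d=2^{k+1}$, and it is $(K,\Delta)$-linked by Lemma~\ref{lem:link}.

\subsection{Hard Sequences}

An \emph{instance} consists of a $k$-free class $\F$ on a finite set $V$, a number $p\in(0,1]$, and finitely valued random variables $\omega$ and $x\in V$. The hidden state $\omega$ determines a target $h\in\F$ and noise rates $\nu\in[0,\eta]^V$.

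Given $(\omega,x)$, each $y\in V$ is revealed independently after an exponential waiting time of mean one, together with the label $h(y)$ flipped with probability $\nu(y)$. This clock is a device of the proof and is unrelated to $\T$. Let $O_t$ be the record of all observations up to time $t$, and let $V_t$ be the set of points not yet revealed. Given $\omega$, the observations are independent of $x$.

We consider sequences of instances and suppress their index. All limits refer to this index, and ``w.h.p.'' means with probability tending to one. An expression such as $\P(x\mid\omega)$ denotes the conditional probability of the value actually taken.

\begin{definition}
A sequence of instances is \emph{hard} iff $p\to0$ and the following hold.
\begin{itemize}
\item[(H1)] For some positive $\varepsilon\to0$ we have $\P(x\mid\omega)\le\varepsilon p^2$ w.h.p.
\item[(H2)] The least error probability of a predictor of $h(x)$ from $(x,O_p)$ tends to $1/2$.
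\end{itemize}
A sequence lies \emph{inside} $\F$ iff its classes are restrictions of subclasses of the classes $\F$.
\end{definition}

Subsequences of hard sequences are hard, and $x\in V_p$ holds w.h.p. We will show that no hard sequence exists. The first two lemmas are basic tools.

\begin{lemma}\label{lem:erm}
Let $B\subset V_t$ be determined by $(x,O_t)$ and let $0<s\le1$. Let $\hat h\in\F$ be an ERM for the labels revealed in $B$ during $(t,t+s]$, and put $M=|(\hat h\triangle h)\cap B|$. Conditionally on $(\omega,x,O_t)$,
\[
\P(M\ge u)\le(1+|B|)^de^{-csu}\qquad\text{and}\qquad \E M\le C\log(1+|B|)/s\le C\sqrt{|B|}/s .
\]
\end{lemma}
\begin{proof}
Let $g$ differ from $h$ at $u'\ge u$ points of $B$. Each of them is revealed with probability at least $s/2$. It then contributes $\xi=\pm1$ to the excess empirical loss of $g$, with $\P(\xi=-1)\le\eta$. For $e^\lambda=\sqrt{(1-\eta)/\eta}$ we have $\E e^{-\lambda\xi}\le2\sqrt{\eta(1-\eta)}<1$. So $g$ does at least as well as $h$ with probability at most $e^{-csu'}$. By Sauer's lemma there are at most $(1+|B|)^d$ traces on $B$. A union bound gives the tail estimate, and integration gives the mean.
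\end{proof}

\begin{lemma}\label{lem:cond}
Consider a hard sequence. Let $t\le p/2$ and $Z=(O_t,z)$, where $z$ is a finitely valued function of $(x,O_t)$ and independent randomness. Assume that $\P(x\mid\omega,Z)/p^2\to0$ in probability. Let $V'\subset V_t$ be determined by $Z$. Let $E$ be an event determined by $(\omega,x,Z)$ that holds w.h.p.\ and implies $x\in V'$. Then there are values of $Z$ with $\P(E\mid Z)\to1$ such that conditioning on them and on $E$, and restricting to $V'$, gives a hard sequence with parameter $p/2$.
\end{lemma}
\begin{proof}
Given $(\omega,x,Z)$, the clocks in $V_t$ restart and their labels are fresh. Let $\alpha(Z)\ge0$ be the best conditional advantage over $1/2$ in predicting $h(x)$ from $x$ and the observations in $V'$ during $(t,t+p/2]$. All of this information can be generated from $(x,O_p)$, so (H2) gives $\E\alpha(Z)\to0$. Choose $\gamma\to0$ with $\P(x\mid\omega,Z)\le\gamma p^2$ w.h.p. By Markov's inequality there are values of $Z$ for which
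\[
\alpha(Z)+\P(E^c\mid Z)+\P\big(\P(x\mid\omega,Z)>\gamma p^2\;\big|\;Z\big)\to0 .
\]
Fix these values. Further conditioning on $E$ changes the law by $o(1)$ in total variation, which preserves (H2). It multiplies $\P(x\mid\omega,Z)$ by at most $1/\P(E\mid\omega,Z)$, which is at most $2$ w.h.p. This gives (H1).
\end{proof}

As the class of the new instance we always take the restrictions of the targets that still have positive probability.

\subsection{Making One Label Rare}

\begin{lemma}\label{lem:sparse}
For every hard sequence there are a hard sequence inside $\F$ and labels $b\in\{0,1\}$ such that $\max_y\P(h(y)\neq b)\to0$ in the new sequence.
\end{lemma}
\begin{proof}
Put $\tau=p/2$. Let $q_t(y)=\min_b\P(h(y)\ne b\mid O_t)\le1/2$ for $y\in V_t$, and $q_t(y)=0$ otherwise. Define
\[
\bar q_t(y)=\frac1\tau\int_0^tq_u(y)\,du,\qquad\psi(a)=\E\,|\{y:\bar q_\tau(y)\ge a\}| .
\]

\textbf{Few points stay uncertain.} Let $1/s$ be an integer, $t_i=is\tau$, and $B_i=\{y\in V_{t_i}:\bar q_{t_i}(y)\ge s\}$. Then $\E|B_i|\le\psi(s)$ for $t_i\le\tau$. The Bayes prediction is at least as good as ERM on $B_i$. So Lemma~\ref{lem:erm} and Jensen's inequality give
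\[
\E\sum_{y\in B_i}q_u(y)\le\frac{C\sqrt{\psi(s)}}{s\tau}\qquad\text{for all }u\ge t_{i+1}.
\]
Suppose $\bar q_\tau(y)\ge4s$, and let $i$ be minimal with $\bar q_{t_i}(y)\ge s$. Each time slot adds at most $s/2$ to $\bar q(y)$. Hence $t_{i+1}\le\tau$ and $\tau^{-1}\int_{t_{i+1}}^\tau q_u(y)\,du\ge2s$. In particular, $y\in B_i$. Summing over the at most $1/s$ values of $i$ yields
\[
\psi(4s)\le C\tau^{-1}s^{-3}\sqrt{\psi(s)} .
\]
The number $\Psi=\sup_{j\ge0}4^{-6j}\psi(4^{-j})\le|V|$ is finite. Taking $s=4^{-j-1}$ shows $\Psi\le C\tau^{-1}\sqrt\Psi$. Therefore $\psi(4^{-j})\le C4^{6j}p^{-2}$ for all $j$.

\textbf{The test point is not among them.} For each fixed $j$, (H1) gives
\[
\P(\bar q_\tau(x)\ge4^{-j})\le o(1)+\varepsilon p^2\psi(4^{-j})\to0 .
\]
So $\E\bar q_\tau(x)\to0$. Hence there are deterministic times $t\le\tau$ and positive $\gamma\to0$ such that $q_t(x)\le\gamma$ w.h.p.

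\textbf{Conditioning.} For $i\in\{0,1\}$ let $V^i=\{y\in V_t:\P(h(y)\ne i\mid O_t)\le\gamma\}$. Put $b=\one[x\in V^1]$, $Z=(O_t,b)$, and $V'=V^b$. Then $x\in V'$ w.h.p. As $b$ takes only two values, w.h.p.\ both $\P(b\mid\omega,O_t)\ge\sqrt\varepsilon$ and $\P(b\mid O_t)\ge\sqrt\gamma$. The first bound gives
\[
\P(x\mid\omega,Z)=\frac{\P(x\mid\omega)}{\P(b\mid\omega,O_t)}\le\sqrt\varepsilon\,p^2\quad\text{w.h.p.}
\]
The second gives $\P(h(y)\neq b\mid Z)\le\sqrt\gamma$ for all $y\in V'$. Apply Lemma~\ref{lem:cond} with $E=\{x\in V',\ \P(b\mid O_t)\ge\sqrt\gamma\}$.
\end{proof}

\subsection{Fixing the Label of a Point}

Put $\theta=p^2$ and $\mu(B)=\theta|B|$. For each value of $x$ we construct sets $\emptyset=B_0\subset B_1\subset\cdots$, also written $B_j(x)$. To obtain $B_j$, start with $B=B_{j-1}$ and keep adding points $y\notin B$ that satisfy
\[
\P\big(y\in h,\ \mu(h\cap B)\le2j\;\big|\;x\big)\ge2^{-j},
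\]
one at a time, until there are none. Each addition increases $\E[\min\{\mu(h\cap B),2j+1\}\mid x]$ by at least $\theta2^{-j}$. Thus
\begin{equation}\label{eq:ball}
\mu(B_j)\le\sum_{i=1}^j(2i+1)2^i\le8^j .
\end{equation}
As $V$ is finite, $h\subset\bigcup_jB_j(x)$ almost surely. We call $h$ \emph{$r$-thin at $x$} iff $\mu(h\cap B_j(x))\le2j$ for all $j\ge r$.

\begin{lemma}\label{lem:overlap}
Fix $x$ and integers $J\ge r\ge1$. Let $h,h'$ be independent draws from the law of $h$ given $x$, and let $\Theta$ be the event that both are $r$-thin at $x$. Then
\[
\E\big[\one_\Theta\,e^{\mu(h\cap h')/8}\,\mu((h\cap h')\setminus B_J)\big]\le C2^{-J/2}.
\]
\end{lemma}
\begin{proof}
Let $u_j=\mu((h\cap h')\setminus B_j)$. If $i\ge r$ and $y\notin B_i$, then by construction the probability that $h'$ is $r$-thin and contains $y$ is below $2^{-i}$. Splitting $h$ along the sets $B_{i+1}\setminus B_i$, we get for $j\geq r$
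\[
\E[\one_\Theta u_j]\le\sum_{i\ge j}2(i+1)2^{-i}=(4j+8)2^{-j}.
\]
Let $j^*$ be the least $j\ge J$ with $u_j\le1$. On $\Theta$ we have $u_J\le\mu(h\cap h')\le2j^*+1$. Either $j^*=J$ or $u_{j^*-1}>1$, and in both cases
\[
e^{\mu(h\cap h')/8}u_J\le\sum_{j\ge J}(2j+3)e^{(2j+3)/8}u_j .
\]
Take expectations and use $e^{1/4}<\sqrt2$.
\end{proof}

The next lemma is the only place where linkedness is used. Roughly, it says that the positive points which can be found from different test points cannot be spread too widely over $h$. Write $O=O_{p/2}$ and $\sigma=(\omega,O)$.

\begin{lemma}\label{lem:conc}
Consider a hard sequence. Let the integer $r\ge1$ be determined by $(x,O)$, and let $z\in V$ be a function of $(x,O)$ and independent randomness. Assume that $\P(z=y\mid x,O)\le w_{x,r}(y)$ for a deterministic family of weights $w_{x,r}\ge0$ with $\sum_yw_{x,r}(y)\le8^r$. Then for every $\gamma\to0$ the event
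\[
E=\{z\in h,\ \ h\text{ is $r$-thin at }x,\ \ \P(z\mid\sigma)\le\gamma\theta/r\}
\]
has probability tending to zero.
\end{lemma}
\begin{proof}
Suppose that $\P(E)\ge\beta>0$ along a subsequence. Put $a=\theta/9$ and $f_\sigma(y)=\P(z=y,E\mid\sigma)$. The function $f_\sigma$ vanishes outside $h$, and eventually $f_\sigma\le\gamma\theta\le a$.

We use two laws for a random set $U\subset V$ whose points are included independently. Under $\Pi_0$ every point has probability $a$. Under $\Pi_\sigma$ a point $y$ has probability $f_\sigma(y)$ if $y\in h$, and $a$ otherwise. For every $U$ fix a graph $G_U$ that witnesses linkedness for $b=1$. Write $y\sim y'$ for the event that $yy'$ is an edge of $G_{U\cup\{y,y'\}}$. This event does not depend on whether $y$ or $y'$ belongs to $U$.

\textbf{Edges are likely.} Under $\Pi_\sigma$, the number $|U\cap h|$ is a sum of independent Bernoulli variables with means at most $a$ and total mean $\P(E\mid\sigma)\le1$. By Le~Cam's inequality~\cite{lecam}, its law is within total variation $\sum_yf_\sigma(y)^2\le a$ of the Poisson law with the same mean. Jensen's inequality then shows that eventually
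\[
\E\,\Pi_\sigma(|U\cap h|=K)\ge\frac{\beta^K}{eK!}-a\ge\frac{\beta^K}{3K!}=:\beta' .
\]
Whenever $|U\cap h|=K$, this set contains an edge of $G_U$. Counting ordered pairs gives
\[
\E\sum_{y\ne y'}f_\sigma(y)f_\sigma(y')\,\Pi_\sigma(y\sim y')\ge2\beta' .
\]
Given $\sigma$, draw $U\sim\Pi_\sigma$ and two copies $(x_i,r_i,z_i)$ of $(x,r,z)$, all independently. Let $E_1,E_2$ be the corresponding events. By symmetry,
\[
E^*=E_1\cap E_2\cap\{z_1\sim z_2,\ r_1\le r_2\}
\]
has probability at least $\beta'$. Fix a large integer $L$. We split $E^*$ according to whether $z_2\in B_{Lr_1}(x_1)$.

\textbf{Near pairs are unlikely.} Condition on $\sigma$ and the first copy. On $E_1$ the set $h\cap B_{Lr_1}(x_1)$ has at most $2Lr_1/\theta$ points. On $E^*$ the point $z_2$ lies in $h$ and has conditional probability at most $\gamma\theta/r_1$. Hence
\begin{equation}\label{eq:near}
\P\big(E^*,\ z_2\in B_{Lr_1}(x_1)\big)\le2L\gamma .
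\end{equation}

\textbf{Far edges are unlikely.} Summing over the values $j$ of $r_1$ and $y$ of $z_1$ gives
\begin{equation}\label{eq:far}
\P\big(E^*,\ z_2\notin B_{Lr_1}(x_1)\big)\le\E\sum_{j\ge1}\sum_yw_{x,j}(y)\,\Phi(x,j,y),
\end{equation}
where
\[
\Phi(x,j,y)=\sum_{y'\notin B_{Lj}(x)}\E\big[\one[h\text{ is $j$-thin at }x]\,f_\sigma(y')\,\Pi_\sigma(y\sim y')\;\big|\;x\big].
\]
Fix $x,j,y$. Let $\Lambda_\sigma^{y'}(U)$ be the likelihood ratio of $\Pi_\sigma$ to $\Pi_0$ on the coordinates other than $y'$, and put
\[
\phi_{y'}(U)=\E\big[\one[h\text{ is $j$-thin at }x]\,f_\sigma(y')\,\Lambda^{y'}_\sigma(U)\;\big|\;x\big].
\]
Write $\E_0$ for the expectation under $\Pi_0$, and let all sums run over $y'\notin B_{Lj}(x)$. By Cauchy--Schwarz,
\[
\Phi(x,j,y)^2=\Big(\sum_{y'}\E_0\big[\phi_{y'}\one[y\sim y']\big]\Big)^2\le\Big(\sum_{y'}\Pi_0(y\sim y')\Big)\Big(\sum_{y'}\E_0\phi_{y'}^2\Big).
\]
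The first factor is at most $\Delta/a$, because $a$ times this factor is bounded by the expected degree of $y$ in $G_{U\cup\{y\}}$. For the second, let $\sigma,\sigma'$ be independent given $x$, with targets $h,h'$. Then
\[
\E_0\big[\Lambda^{y'}_\sigma\Lambda^{y'}_{\sigma'}\big]=\prod_{v\in (h\cap h')\setminus\{y'\}}\Big(1+\frac{(a-f_\sigma(v))(a-f_{\sigma'}(v))}{a(1-a)}\Big)\le e^{\mu(h\cap h')/8},
\]
since $a/(1-a)\le\theta/8$. Moreover, $\sum_{y'}f_\sigma(y')f_{\sigma'}(y')\le a\,\mu((h\cap h')\setminus B_{Lj})$. By Lemma~\ref{lem:overlap}, the second factor is at most $Ca2^{-Lj/2}$. So $\Phi(x,j,y)\le C2^{-Lj/4}$.

\textbf{Conclusion.} By \eqref{eq:near} and \eqref{eq:far}, $\beta'\le2L\gamma+C\sum_{j\ge1}8^j2^{-Lj/4}$. Choose $L$ so that the last term is below $\beta'/2$. As $\gamma\to0$, this is a contradiction.
\end{proof}

\begin{lemma}\label{lem:anchor}
For every hard sequence there are points $z\in V$ and a hard sequence inside $\{h\in\F:h(z)=1\}$.
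\end{lemma}
\begin{proof}
Let $\hat h_j\subset B_j(x)$ be the restriction to $B_j(x)$ of an ERM for the labels that $O$ reveals in $B_j(x)$. Let $E_0$ be the event that
\[
\mu\big(\hat h_j\,\triangle\,(h\cap B_j(x))\big)\le j\sqrt p\qquad\text{for all }j\ge1 .
\]
By Lemma~\ref{lem:erm} and~\eqref{eq:ball}, it fails with probability at most $\sum_{j\ge1}(1+8^jp^{-2})^de^{-cj/\sqrt p}\to0$. Let $r\ge1$ be minimal such that $\mu(\hat h_j)\le j$ for all $j\ge r$. This number is determined by $(x,O)$. On $E_0$ the target is $r$-thin at $x$.

\textbf{W.h.p.\ $r\ge2$.} Apply Lemma~\ref{lem:conc} with the constant radius $1$, the point $z=x$, and $\gamma=\varepsilon$. Since $\P(x\mid\sigma)=\P(x\mid\omega)\le\varepsilon\theta$ w.h.p., the probability that $h$ contains $x$ and is $1$-thin at $x$ tends to zero. Hence $\P(r=1,\,h(x)=1)\to0$. The predictor that outputs $0$ if $r=1$ and tosses a coin otherwise has error $1/2-\P(r=1)/2+o(1)$. By (H2), $\P(r=1)\to0$.

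\textbf{Choice of $z$.} If $r=1$, put $z=x$. Otherwise draw $z$ uniformly from $\hat h_{r-1}$. In that case $\mu(\hat h_{r-1})>r-1\ge r/2$, so
\[
\P(z=y\mid x,O)\le\frac{2\theta}r\,\one[y\in B_r(x)] .
\]
By~\eqref{eq:ball} these weights sum to at most $8^r$. On $E_0$, at most a fraction $\sqrt p$ of $\hat h_{r-1}$ lies outside $h$, so $z\in h$ w.h.p. Lemma~\ref{lem:conc} with $\gamma=\sqrt\varepsilon$ now shows that $\P(z\mid\sigma)>\sqrt\varepsilon\,\theta/r$ w.h.p. By Bayes' formula, w.h.p.
\[
\P(x\mid\omega,O,z)=\frac{\P(x\mid\omega)\,\P(z\mid x,O)}{\P(z\mid\sigma)}\le2\sqrt\varepsilon\,p^2 .
\]
Apply Lemma~\ref{lem:cond} with $Z=(O,z)$, $V'=V_{p/2}$, and $E=\{x\in V',\ h(z)=1\}$.
\end{proof}

\subsection{Growing a Tree}

\begin{lemma}\label{lem:none}
There is no hard sequence.
\end{lemma}
\begin{proof}
Suppose there is one. Choose $k_1,k_0\ge0$ with minimal sum such that, in some hard sequence, no $\F$ contains a $k_1$-tree and no $\F^c$ contains a $k_0$-tree. The pair $(k,k)$ qualifies, so such a choice exists. A $0$-tree is just a hypothesis, so $k_1,k_0\ge1$. Apply Lemma~\ref{lem:sparse}, pass to a subsequence with constant $b$, and exchange the labels if necessary. We may then assume $\P(h(y)=1)\le\gamma$ for all $y\in V$, with positive $\gamma\to0$.

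A \emph{half} is a $(k_1-1)$-tree together with a point at which all its hypotheses equal $1$. Every hard sequence inside $\F$ contains a half for all large indices. Indeed, apply Lemma~\ref{lem:anchor} to it. By minimality, only finitely many of the resulting classes can lack a $(k_1-1)$-tree.

\textbf{First half.} Let $\bar Q$ be the law of $x$. Since $\E\bar Q(h)\le\gamma$, the event $\bar Q(h)\le\sqrt\gamma$ holds w.h.p. Condition on it, using Lemma~\ref{lem:cond} with $t=0$ and constant $z$. We obtain a half in $\F$ with a point set $U_1$ of size at most $2^{k_1}$, and with at most $2^{k_1}$ hypotheses $h_i$ that all satisfy $\bar Q(h_i)\le\sqrt\gamma$.

\textbf{Second half.} Return to the sequence before this conditioning. Put $V'=V\setminus\bigcup_ih_i$ and $E=\{x\in V',\ h\cap U_1=\emptyset\}$. Then $\P(E^c)\le2^{k_1}(\sqrt\gamma+\gamma)\to0$. Using Lemma~\ref{lem:cond} with $t=0$ again, we obtain a half in $\F$ whose points lie in $V'$ and whose hypotheses vanish on $U_1$.

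The hypotheses of each half vanish on the points of the other. So the two halves form a $k_1$-tree in $\F$, a contradiction.
\end{proof}

\subsection{Construction of the Learner}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{A finite game.} Let $\F$ be a $k$-free class on a finite set $V$ with $|V|\ge N$. The adversary chooses $h\in\F$, $\nu\in[0,\eta]^V$, and an $N$-subset $I$ of $V$. The learner sees a uniform $x\in I$ and one noisy label for each point of $V\setminus\{x\}$, and has to predict $h(x)$. The error probability is affine in each $\nu(y)$. So we may assume $\nu\in\{0,\eta\}^V$, and the game is finite.

We claim that for some $N$ its value is at most $1/2-1/N$ for all such $\F$. Otherwise the minimax theorem gives, for every $N$, a class and a law of $\omega=(h,\nu,I)$ under which every predictor has error above $1/2-1/N$. Put $p=N^{-1/3}$. Then $\P(x\mid\omega)=p^3$, which gives (H1). The learner can simulate $O_p$ unless $x$ itself is revealed, which has probability at most $p$. This gives (H2) and contradicts Lemma~\ref{lem:none}.

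Fix this $N$, put $\delta=1/N$, and fix an optimal randomized rule for every $\F$. For all $h$ and $\nu$, fewer than $N$ points $x$ then have error probability above $1/2-\delta$. If $|V|<N$, any rule has this property.

\textbf{One voter.} We use the leave-one-out argument of~\cite{hlw}. Given $m'\ge0$ samples and a test point, insert the test point at a uniformly random position. Let $\F$ be the trace of $\Hc$ on the resulting tuple, viewed as a class on the $m'+1$ positions, and apply the rule for $\F$. This class is $k$-free even if points repeat, since any two points of a tree or plane are separated by a hypothesis.

Let $\mathrm{err}(x)$ be the error probability of this voter at $x\in\X$, averaged over the sample and the internal randomness. If $x\sim P$, the tuple is i.i.d.\ and independent of the position of the test point. Jensen's inequality gives
\[
\int\big(\mathrm{err}(x)-1/2+\delta\big)_+\,dP(x)\le\frac N{m'+1}.
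\]
So the set $B=\{x:\mathrm{err}(x)>1/2-\delta/2\}$ satisfies $P(B)\le2N^2/(m'+1)$.

\textbf{Majority vote.} Run $l$ independent voters on disjoint parts of the sample, each of size $m'=\lfloor m/l\rfloor$. Then $P(B)\le2N^2l/m$, and~\eqref{eq:ratio} gives $Q(B)\le2N^2l/n$. At any $x\notin B$ the majority errs with probability at most $e^{-l\delta^2/2}$ by Hoeffding's inequality. This proves the bound with $C=2N^2$. Taking $l=\lceil C\ln n\rceil$ gives $R(n)=O(\log n/n)$.
\end{proof}

\section{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Theorem~\ref{thm:lower} gives (i)$\Rightarrow$(iv) and Theorem~\ref{thm:upper} gives (iv)$\Rightarrow$(iii). The implications (iii)$\Rightarrow$(ii)$\Rightarrow$(i) are immediate, and (iv)$\Leftrightarrow$(v) is Lemma~\ref{lem:link}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:models}]
\textbf{Linked classes.} For a union of $r$ intervals, the points of $U$ with a given label form at most $r+1$ runs. Joining consecutive points shows that the class is $(r+2,2)$-linked. Stumps cut at most $2d$ two-element sets from $U$. Taking these as edges shows that they are $(2,2d)$-linked.

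\textbf{Trees.} Let $(a_v,b_v)\subset[0,1]$ be the dyadic interval of the string $v$. For $u\in\{0,1\}^k$ let $t_u$ be the midpoint of $(a_u,b_u)$. A string $v$ of length at most $k$ is a prefix of $u$ iff $a_v<t_u<b_v$. For the points $y_v=(a_v,b_v)\in\R^2$, this condition is expressed by a box and by a decision tree of depth two. It is also equivalent to $t_u^2-(a_v+b_v)t_u+a_vb_v<0$, which is a halfspace condition on the points $y_v=(a_v+b_v,\,a_vb_v)$.

\textbf{Planes.} The axis-parallel lines of the grid $\{1,\dots,k\}^k$ form a $k$-plane. A generic linear map to $\R^2$ is injective on the grid and creates no new incidences with these lines.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The upper bound follows from~\eqref{eq:ratio} and the bound $O(\log m/m)$ on the error under $P$~\cite{massart}. The latter also follows from Lemma~\ref{lem:erm}, whose proof uses only the VC dimension. To see this, take $s=1$ on the $m+1$ positions and condition on the test position remaining unrevealed, which has probability $1/e$.

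For the lower bound, use~\eqref{eq:tree} to choose $\lambda_0\in(0,1]$ such that $\xi\le1/4$ whenever $\lambda\le\lambda_0$. Take a $k$-tree with $k=\lceil\log_2(m/\lambda_0)\rceil$. It has $2^{k+1}-2$ points, so $\lambda\in[\lambda_0/4,\lambda_0]$ and $n_1:=\lambda k\ge(\lambda_0/4)\log_2m$. For $n\le n_1$, Appendix~\ref{app:lower} gives $R(n,m)\ge1/4$. For $n_1<n\le m$, replace each $Q$ in that construction by a distribution $Q'$ with $(n_1/n)Q\le Q'\le(m/n)P$. This gives $R(n,m)\ge n_1/(4n)$.
\end{proof}

\end{document}
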